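\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\aver}[1]{\langle #1\rangle}
\newcommand{\eqd}{\overset{d}{=}}
\allowdisplaybreaks

\title{Last-iterate bounds for SGD under dependent sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex and $\beta$-smooth losses in the interpolation regime, the last iterate of stochastic gradient descent (SGD) is known to converge at the rate $\cO((\log T)^3/(T\log\log T))$ if the indices are drawn with replacement or from one random permutation. We extend this rate and its low-noise version to all stationary or periodic index sequences with a finite dependence length $\tau$, such as Markov chains, at every stepsize below $2/\beta$. In the interpolation regime with stepsize $1/\beta$, dependence costs a factor $\tau^3$, and we prove that this power is optimal. For a fixed cyclic order on $n$ losses we also remove the logarithms and obtain the exact rate $n^3/T$.
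\end{abstract}

\section{Introduction}
Given convex, $\beta$-smooth losses $f_1,\dots,f_n$ on $\bbR^d$, we wish to solve
\begin{equation*}
\min_{x\in\bbR^d}F(x),\qquad F(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation*}
by stochastic gradient descent (SGD) with a constant stepsize,
\begin{equation}\label{eq:sgd}
x_t=x_{t-1}-\eta\nabla f_{z_t}(x_{t-1}),\qquad t=1,\dots,T.
\end{equation}
The output is the last iterate $x_T$, and its accuracy depends on the law of the indices $z_t$. Suppose for the moment that the losses share a minimizer. For sampling \emph{with replacement} (WR), \citet{SK} proved the rate $\cO((\log T)^3/T)$ at every $\eta<2/\beta$. \citet{ZZ} gained a factor $\log\log T$ and also covered one pass \emph{without replacement} (WOR).

Both loss bounds rely on exchangeability: deleting some indices leaves a sequence of the same kind, and a past iterate has the same expected loss on all later indices. These properties fail when the indices follow a random walk on a network, come from a correlated stream, or are read in a fixed order. We show that the bound survives in all these cases, and we determine the cost of dependence in the interpolation regime.

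\subsection{Summary of contributions}
Theorem~\ref{thm:main} extends the main theorem of \citet{ZZ} to every stationary or periodic sampling law with a finite dependence length $\tau$. The logarithmic factor and the stepsize range $(0,2/\beta)$ are unchanged. WR and WOR sampling are the case $\tau=1$, where our bound implies theirs. Theorem~\ref{thm:cyclic} shows that a cyclic order needs no logarithm of $T$. Theorem~\ref{thm:lower} shows that the factor $(1+\eta\beta\tau)^3$ in both results is necessary.

The main tool is a coupling that makes an iterate independent of the future indices. Its cost involves only the second moments of the gradients along the trajectory, so it requires neither bounded gradients nor a small stepsize.

\subsection{Related work}
\noindent{\bf Last-iterate SGD bounds.}
Comparing the trajectory with its own past is the technique of \citet{ShamirZhang}. \citet{Attia} and \citet{Garrigos} treated smooth losses using only the noise at a minimizer. We borrow two further ideas. The deletion of a run of updates, followed by a comparison of gradients at dyadic lags, is due to \citet{SK}. The comparison of losses at widely separated scales, which saves the factor $\log\log T$, is due to \citet{ZZ}.

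\medskip\noindent{\bf Dependent sampling.}
Gradient methods with Markovian or mixing data were studied by \citet{Duchi,Sun,Nagaraj,Even,Beznosikov}, among others. These works assume bounded gradients or a growth condition such as strong convexity, or they control averages along the trajectory. We know of no earlier last-iterate rate close to $1/T$ for Markovian sampling under convexity and smoothness alone. Our measure of dependence is classical \citep{Ibragimov,Samson}. The coupling combines the maximal agreement coupling \citep{Vollering} with, for WOR, the swap argument of \citet{Sherman}.

\medskip\noindent{\bf Cyclic orders and reshuffling.}
For cyclic orders, \citet{LiuZhou} and \citet{Cai} bound the last iterate at stepsizes of order at most $1/(n\beta)$. Well below that threshold, their noise term is smaller than ours. For products of linear projections, \citet{Evron} gave a lower bound of order $n^2/T$ using slowly rotating subspaces, and \citet{Swartworth} gave an upper bound of order $n^3/T$. \citet{Yu} obtained tight bounds for the cyclic Kaczmarz method, so we claim no priority for the cyclic half of our lower bound. Our upper bound allows nonquadratic losses and noise. Random reshuffling has much more symmetry than we assume, and sharper results for its averaged iterate, or for its last iterate at smaller stepsizes, are in \citet{Liu,ChenZhang,LiuGuoHan}.

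\section{Main results}
We first describe the sampling laws and then state the upper and lower bounds.

\subsection{Problem setup}
Each $f_i$ is convex and has a $\beta$-Lipschitz gradient in the Euclidean norm $\|\cdot\|$. The starting point $x_0$ is deterministic, $F$ has a minimizer $x^*$, and
\begin{equation*}
R:=\|x_0-x^*\|,\qquad \sigma_*^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2 .
\end{equation*}
The \emph{interpolation regime} is the case $\sigma_*=0$.

Let $(z_t)_{t\ge1}$ be a random sequence in $[n]$. Suppose that, for some integer $p\ge1$,
\begin{equation}\label{eq:stat}
(z_{t+p})_{t\ge1}\eqd(z_t)_{t\ge1},\qquad \frac1p\sum_{t=1}^p\bbP(z_t=i)=\frac1n\quad\text{for all }i\in[n].
\end{equation}
For $p=1$, this is stationarity with uniform marginals. The uniform mixing coefficients are
\begin{equation*}
\phi(k):=\sup\big\|\mathrm{Law}\big((z_t)_{t\ge j+k}\mid z_1,\dots,z_j\big)-\mathrm{Law}\big((z_t)_{t\ge j+k}\big)\big\|_{\rm TV},
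\end{equation*}
where the supremum is over $j\ge1$ and all histories of positive probability. They lie in $[0,1]$ and are nonincreasing. We call the sampling \emph{mixing} if \eqref{eq:stat} holds and the \emph{dependence length}
\begin{equation*}
\tau:=p+\sum_{k\ge1}\sqrt{\phi(k)}
\end{equation*}
is finite. The main examples are the following.
\begin{itemize}
\item WR sampling has $\tau=1$.
\item An ergodic Markov chain with uniform stationary law, started from that law, has $\phi(k)\le2^{-\lfloor k/t_{\rm mix}\rfloor}$, where $t_{\rm mix}$ is its $1/4$-mixing time. Hence $\tau\le4t_{\rm mix}$. Reversibility is not required.
\item A \emph{cyclic order}, which repeats one fixed permutation of $[n]$, has $p=n$ and $\phi\equiv0$. Hence $\tau=n$.
\end{itemize}
We also allow WOR sampling, in which $T\le n$ and $(z_1,\dots,z_n)$ is a uniform permutation. In this case we set $\tau=1$.

\subsection{Main results}
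We keep the notation of \citet{ZZ},
\begin{equation*}
\ell_s:=\log(s+2),\quad\lambda_s:=\log(\ell_s+2),\quad P_s:=\frac{\ell_s^3}{\lambda_s},\quad\delta:=\min\{1,2-\eta\beta\},
\end{equation*}
and we put
\begin{equation*}
\theta:=1+\eta\beta\tau .
\end{equation*}
The letters $c,C$ denote positive absolute constants, and $X\lesssim Y$ means $X\le CY$.

\begin{theorem}\label{thm:main}
Let $0<\eta<2/\beta$. For mixing sampling and all $T\ge1$, as well as for WOR sampling and $1\le T\le n$,
\begin{equation}\label{eq:main}
\bbE[F(x_T)-F(x^*)]\le CP_T\left[\frac{\theta^3R^2}{\delta^2\eta T}+\frac{\theta^4\tau\eta\sigma_*^2}{\delta^3}\right].
\end{equation}
If in addition $\eta\beta\tau\le\ell_T^{-2}$, then
\begin{equation}\label{eq:small}
\bbE[F(x_T)-F(x^*)]\le C\left[\frac{R^2}{\eta T}+\ell_T\,\tau\eta\sigma_*^2\right].
\end{equation}
\end{theorem}

The bound of \citet{ZZ}, for WR and WOR only, is
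$CP_T[R^2/(\delta^3\eta T)+\eta\sigma_*^2/\delta^4]$.
For these two laws $\theta<3$, so \eqref{eq:main} implies that bound, with one power of $\delta$ to spare. Substituting particular stepsizes gives the next statement.

\begin{corollary}\label{cor:rates}
Consider any sampling law covered by Theorem~\ref{thm:main}. If $\sigma_*=0$ and $\eta=1/\beta$, then
\begin{equation*}
\bbE[F(x_T)-F(x^*)]\le\frac{C\tau^3\beta R^2\ell_T^3}{T\lambda_T}.
\end{equation*}
If $R>0$ and $\eta=\min\{1/(\beta\tau\ell_T^2),\,R/(\sigma_*\sqrt{\tau T\ell_T})\}$, then
\begin{equation*}
\bbE[F(x_T)-F(x^*)]\le C\left[\frac{\tau\beta R^2\ell_T^2}{T}+\sigma_*R\sqrt{\frac{\tau\ell_T}{T}}\right].
\end{equation*}
\end{corollary}

For a deterministic order, the logarithms of the horizon disappear.

\begin{theorem}\label{thm:cyclic}
Let $0<\eta<2/\beta$. For every cyclic order and all $T\ge1$, with $\theta=1+\eta\beta n$,
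\begin{equation*}
F(x_T)-F(x^*)\le\frac{C\theta^3}{\delta^2}\left[\frac{R^2}{\eta T}+\ell_{\theta/\delta}^2\,n\eta\sigma_*^2\right].
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $0<\eta\le1/\beta$. There is a stationary Markov chain on $2m$ indices, with uniform marginals and $\tau\le8m$, such that the following holds both for this chain and for the cyclic order on $m$ indices. For all $T$ that are large enough in terms of $m$ and $\eta\beta$, each of these statements holds for some family of convex, $\beta$-smooth quadratic losses:
\begin{enumerate}
\item[(a)] $\sigma_*=0$, $R>0$, and $\bbE[F(x_T)-F(x^*)]\ge c\,(1+\eta\beta m)^3R^2/(\eta T)$;
\item[(b)] $R=0$, $\sigma_*>0$, and $\bbE[F(x_T)-F(x^*)]\ge c\,(\eta\beta m)^3\,m\eta\sigma_*^2$.
\end{enumerate}
\end{theorem}

Thus, for $\eta\le1/\beta$ and large $T$, the first term of \eqref{eq:main} is optimal up to $P_T$. The first term in Theorem~\ref{thm:cyclic} is optimal up to a constant, and for $\eta\beta n\ge1$ the second is optimal up to $\ell_\theta^2$. In the noise term of \eqref{eq:main}, one factor $\theta$ separates the upper bound from the lower bound, and we do not close this gap.

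Sections~\ref{sec:mix}, \ref{sec:cyc} and~\ref{sec:low} prove the three theorems in turn. Section~\ref{sec:conc} lists what remains open.

\section{Mixing regime}\label{sec:mix}
For the rest of the paper we replace $f_i$ by $\eta(f_i-f_i(x^*))$, and we write $\alpha=\eta\beta$ and $\sigma=\eta\sigma_*$. The stepsize is then $1$, each $f_i$ is $\alpha$-smooth, $f_i(x^*)=0$, and $F\ge0$. Dividing a bound on $F$ by $\eta$ undoes this normalization.

\subsection{Preliminaries}
Co-coercivity gives, for each $f=f_i$,
\begin{equation}\label{eq:nonex}
\|u-\nabla f(u)-v+\nabla f(v)\|^2+\frac{2-\alpha}{\alpha}\|\nabla f(u)-\nabla f(v)\|^2\le\|u-v\|^2 .
\end{equation}
Since $F\ge0$, we have $\|\nabla F\|^2\le2\alpha F$, and smoothness then gives
\begin{equation}\label{eq:double}
F(u+v)\le2F(u)+\alpha\|v\|^2 .
\end{equation}

We group the updates into blocks. Let $b$ be the least multiple of $p$ with $b\ge\tau$, so that $b\le2\tau$. Under WOR take $b=1$. Set
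\begin{gather*}
M=\lceil T/b\rceil,\qquad\rho=\frac{\alpha b}{2-\alpha},\qquad q=1+\rho\le\frac{2\theta}{\delta},\qquad\nu=b\sigma,\\
A=\frac{R^2}{M},\qquad G=\rho A+q^2\nu^2 .
\end{gather*}
For a block $\xi=(i_1,\dots,i_b)$ and a point $v$, define $v_0=v$, $\nabla_j(v)=\nabla f_{i_j}(v_{j-1})$ and $v_j=v_{j-1}-\nabla_j(v)$. We record the endpoint, the accumulated loss and the stacked gradients:
\begin{equation*}
\Phi_\xi(v)=v_b,\qquad h_\xi(v)=\sum_{j=1}^bf_{i_j}(v_{j-1}),\qquad g_\xi(v)=\sqrt b\,\big(\nabla_j(v)\big)_{j=1}^b\in\bbR^{bd}.
\end{equation*}
The subscript $\xi$ is dropped when it is clear. By Cauchy--Schwarz,
\begin{equation}\label{eq:length}
\max_j\|v_j-v\|\le\sum_j\|\nabla_j(v)\|\le\|g(v)\| .
\end{equation}

\begin{lemma}\label{lem:block}
For every block and all points $u,u',v$,
\begin{align}
\|\Phi(v)-\Phi(u)\|^2&\le\|v-u\|^2-\rho^{-1}\|g(v)-g(u)\|^2,\label{eq:N}\\
\|\Phi(v)-x^*\|^2&\le\|v-x^*\|^2-2h(v)+\|g(v)\|^2,\label{eq:R0}\\
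\|\Phi(v)-u\|^2&\le\|v-u\|^2+2h(u')-2h(v)\notag\\
&\qquad+3\|g(v)\|^2+\|g(u')\|^2+\|u'-u\|^2 .\label{eq:R}
\end{align}
\end{lemma}
\begin{proof}
Summing \eqref{eq:nonex} over the block gives \eqref{eq:N}. For any point $w$, convexity gives
\begin{multline*}
\|v_j-u\|^2\le\|v_{j-1}-u\|^2+2f_{i_j}(w)-2f_{i_j}(v_{j-1})\\
+2\|\nabla_j(v)\|\,\|w-u\|+\|\nabla_j(v)\|^2 .
\end{multline*}
Taking $w=u=x^*$ and summing over $j$ proves \eqref{eq:R0}. For \eqref{eq:R}, take $w=u'_{j-1}$, the corresponding point of the trajectory started at $u'$. By \eqref{eq:length}, the last two terms sum to at most $2\|g(v)\|(\|g(u')\|+\|u'-u\|)+\|g(v)\|^2$. Young's inequality finishes the proof.
\end{proof}

The point $w$ in this proof moves along the block. A fixed comparison point would lose one more factor $\theta$ in the estimates below.

For $k\ge0$ let $\xi_k=(z_{kb+1},\dots,z_{kb+b})$ and $y_k=x_{kb}$, so that $y_{k+1}=\Phi_{\xi_k}(y_k)$. If $Mb>T$, we continue \eqref{eq:sgd} beyond time $T$. The quantities to be estimated are
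\begin{equation*}
a_k=\bbE\,h_{\xi_k}(y_k),\qquad\gamma_k=\bbE\|g_{\xi_k}(y_k)\|^2,\qquad0\le k<M .
\end{equation*}
The sequence of blocks is stationary, and each index occurs $b/n$ times in a block on average. The numbers $a_k$ may be negative.

\subsection{Coupling of sample sequences}
The next lemma replaces exchangeability, and it is the only place where we use the mixing assumption. New random points are defined on an extension of the probability space. All random variables take finitely many values.

\begin{lemma}\label{lem:couple}
There are weights $\omega_1\ge\omega_2\ge\dots\ge0$ with $\sum_k\omega_k\le2$ for which the following holds. Put $\epsilon_r=\sum_{0\le j<r}\omega_{r-j}\gamma_j$, and let $0\le r\le t<M$.
\begin{enumerate}
\item[(a)] There is $\tilde y\eqd y_r$, independent of $\xi_r$, with $\bbE\|\tilde y-y_r\|^2\le8\epsilon_r$.
\item[(b)] There is $y'$ with $\bbE\|y'-y_r\|^2\le32\epsilon_r$ and
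\begin{equation*}
(y',\xi_t,\dots,\xi_{M-1})\eqd(y_r,\xi_r,\dots,\xi_{M-1-t+r}).
\end{equation*}
\end{enumerate}
For a cyclic order the weights are zero.
\end{lemma}
\begin{proof}
\emph{Mixing sampling.} Take $\omega_k=\sqrt{\phi((k-1)b+1)}$. Since $\phi$ is nonincreasing, $\sum_k\omega_k\le1+\tau/b\le2$.

Any two laws $\mathsf P,\mathsf Q$ on words of length $r$ over a finite alphabet have a coupling in which, for every prefix $\mathsf a$, both words begin with $\mathsf a$ with probability $\min\{\mathsf P(\mathsf a),\mathsf Q(\mathsf a)\}$. To construct it, first match as much mass as possible between identical words. Then match as much of the remaining mass as possible between words with a common prefix of length $r-1$, and continue down to length $0$. When a prefix $\mathsf a$ is reached, equal masses beginning with $\mathsf a$ have been used on the two sides. That stage exhausts the smaller side, which proves the claim.

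Let $Z$ be a finite run of consecutive blocks beginning with $\xi_t$. Conditionally on $Z$, couple in this way the word $(\xi_0,\dots,\xi_{r-1})$ with a word $(\tilde\xi_0,\dots,\tilde\xi_{r-1})$ that has the unconditional law. The second word is then independent of $Z$. Let $\tilde y_j$ be its trajectory from $x_0$, and let $D_j$ be the event that the words differ somewhere in positions $0,\dots,j$. For every prefix $\mathsf a$ of length $j+1$,
\begin{align*}
\bbP(\xi_{\le j}=\mathsf a,\,D_j)&=\sum_{\mathsf z}\big[\bbP(\xi_{\le j}=\mathsf a,Z=\mathsf z)-\bbP(\xi_{\le j}=\mathsf a)\bbP(Z=\mathsf z)\big]_+\\
&\le\omega_{r-j}^2\,\bbP(\xi_{\le j}=\mathsf a).
\end{align*}
The same bound holds for $\bbP(\tilde\xi_{\le j}=\mathsf a,D_j)$, with negative parts in the sum. The two trajectories coincide until the first differing block, so \eqref{eq:length} gives
\begin{equation*}
\|\tilde y_r-y_r\|\le\sum_{j<r}\mathbf 1_{D_j}\big(\|g_{\xi_j}(y_j)\|+\|g_{\tilde\xi_j}(\tilde y_j)\|\big).
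\end{equation*}
Each gradient here is a function of the corresponding prefix. By the Minkowski and Cauchy--Schwarz inequalities,
\begin{equation*}
\bbE\|\tilde y_r-y_r\|^2\le\Big(2\sum_{j<r}\omega_{r-j}\sqrt{\gamma_j}\Big)^2\le8\epsilon_r .
\end{equation*}
The choice $t=r$, $Z=\xi_r$ proves (a).

For (b), apply the construction to $Z=(\xi_t,\dots,\xi_{M-1})$ and to $Z'=(\xi_r,\dots,\xi_{M-1-t+r})$, and call the resulting points $\tilde y$ and $\hat y$. Independence and stationarity give $(\tilde y,Z)\eqd(\hat y,Z')$. We may therefore draw $y'$, given $(\tilde y,Z)$, so that $(y',\tilde y,Z)\eqd(y_r,\hat y,Z')$. Both $y'$ and $y_r$ are within $\sqrt{8\epsilon_r}$ of $\tilde y$ in $L^2$.

\emph{WOR sampling.} Take $\omega_k=1/n$ for $k\le n$, and zero afterwards. Part (b) holds with $y'=y_r$ by exchangeability. For (a), swap the entries in positions $r+1$ and $J$, where $J$ is independent and uniform on $[n]$. The new permutation $\tilde z$ is uniform and independent of $J$, so it is independent of $\tilde z_J=z_{r+1}$. Let $\tilde y$ be its $r$-th iterate. If $J>r$, then $\tilde y=y_r$. If $J=j+1\le r$, then \eqref{eq:nonex} gives
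\begin{equation*}
\|\tilde y-y_r\|\le\|\nabla f_{z_{j+1}}(y_j)-\nabla f_{z_{r+1}}(y_j)\| ,
\end{equation*}
and the right side has second moment at most $4\gamma_j$. Hence $\bbE\|\tilde y-y_r\|^2\le4\epsilon_r$.
\end{proof}

\subsection{Average estimates}
Part (a) of Lemma~\ref{lem:couple} controls the bias of the noise. It also converts the accumulated loss $a_k$ into the objective.

\begin{lemma}\label{lem:avg}
We have $\sum_{k<M}(\gamma_k+\epsilon_k)\lesssim MG$ and $\sum_{k<M}|a_k|\lesssim M(A+G)$.
\end{lemma}
\begin{proof}
Fix $k$, run the block $\xi_k=(i_1,\dots,i_b)$ from $v=y_k$, and put $\zeta_j=\nabla f_{i_j}(x^*)$. Then $\bbE\sum_j\zeta_j=0$ and $\bbE(\sum_j\|\zeta_j\|)^2\le b\,\bbE\sum_j\|\zeta_j\|^2=\nu^2$. For the point $\tilde y$ of Lemma~\ref{lem:couple}(a), independence gives $\bbE\sum_j\aver{\zeta_j,\tilde y-x^*}=0$. By \eqref{eq:length} and Cauchy--Schwarz,
\begin{equation}\label{eq:bias}
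\Big|\bbE\sum_j\aver{\zeta_j,v_j-x^*}\Big|\le\nu\big(\sqrt{\gamma_k}+\sqrt{8\epsilon_k}\big),
\end{equation}
and the same holds with $v_{j-1}$ in place of $v_j$. Inequality \eqref{eq:nonex} for the pair $v_{j-1},x^*$ implies
\begin{equation*}
\|v_j-x^*\|^2\le\|v_{j-1}-x^*\|^2-\frac b\rho\|\nabla_j(v)-\zeta_j\|^2-2\aver{\zeta_j,v_j-x^*}.
\end{equation*}
Put $V_k=b\,\bbE\sum_j\|\nabla_j(v)-\zeta_j\|^2$. Then $\sqrt{\gamma_k}\le\sqrt{V_k}+\nu$, and
\begin{equation}\label{eq:energy}
\bbE\|y_{k+1}-x^*\|^2\le\bbE\|y_k-x^*\|^2-\frac{V_k}{\rho}+2\nu\big(\sqrt{\gamma_k}+\sqrt{8\epsilon_k}\big).
\end{equation}
Let $S=\sum_{k<M}\gamma_k$. Since $\sum_{k<M}\epsilon_k\le2S$, the right sides of \eqref{eq:bias} sum to at most $5\nu\sqrt{MS}$. Summing \eqref{eq:energy} now gives
\begin{equation*}
S\le2\sum_{k<M}V_k+2M\nu^2\le2\rho R^2+20\rho\nu\sqrt{MS}+2M\nu^2 ,
\end{equation*}
and so $S\lesssim MG$.

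By \eqref{eq:R0}, $2\sum_ka_k\le R^2+S$. Convexity gives $h(v)\ge\sum_j\aver{\zeta_j,v_{j-1}-x^*}$, so by \eqref{eq:bias} the negative parts of the $a_k$ sum to at most $5\nu\sqrt{MS}\lesssim MG$. These two facts prove the second estimate.
\end{proof}

\begin{lemma}\label{lem:convert}
If $0\le k<M$ and $kb\le t\le(k+1)b$, then
\begin{equation*}
b\,\bbE F(x_t)\le2a_k+C\theta(\gamma_k+\epsilon_k).
\end{equation*}
\end{lemma}
\begin{proof}
Keep the notation of the previous proof. Every $v_{j-1}$ lies within $\Delta=\|g(v)\|+\|\tilde y-v\|$ of $\tilde y$. Independence and smoothness give
\begin{equation*}
b\,\bbE F(y_k)=\bbE\sum_jf_{i_j}(\tilde y)\le a_k+\bbE\Big[\|g(v)\|\Delta+\frac{\alpha b}{2}\Delta^2\Big].
\end{equation*}
Here $\bbE\Delta^2\lesssim\gamma_k+\epsilon_k$ and $\alpha b\le2\theta$. Finally, $F(x_t)\le2F(y_k)+\alpha\|g(v)\|^2$ by \eqref{eq:double} and \eqref{eq:length}.
\end{proof}

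When $\sigma=0$, the last two lemmas bound the expected loss at the average of $y_0,\dots,y_{M-1}$ by $C\theta^2R^2/(\delta T)$. The third power in Theorem~\ref{thm:lower}(a) is therefore specific to the last iterate.

\subsection{Gradient estimate}
We now use part (b) of Lemma~\ref{lem:couple}, first to compare with a past iterate and then to shift the trajectory in time.

\begin{lemma}\label{lem:compare}
Let $0\le r\le t<t'\le M$. Suppose that the random point $u$ has the following property: for each $t\le k<t'$ there is $k'\in[r,M)$ with $(u,\xi_k)\eqd(y_r,\xi_{k'})$. Then
\begin{equation*}
\bbE\|y_{t'}-u\|^2\le\bbE\|y_t-u\|^2+\sum_{k=t}^{t'-1}\big(2a_r-2a_k+3\gamma_k+\gamma_r+32\epsilon_r\big).
\end{equation*}
\end{lemma}
\begin{proof}
Fix $k$. By Lemma~\ref{lem:couple}(b) we can draw $u'$, given $(u,\xi_k)$, so that $(u',\xi_k)\eqd(y_r,\xi_r)$ and $\bbE\|u'-u\|^2\le32\epsilon_r$. Apply \eqref{eq:R} to the block $\xi_k$ with $v=y_k$, take expectations, and sum over $k$.
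\end{proof}

Until the proof of Theorem~\ref{thm:main}, assume $M\ge16$ and write
\begin{equation*}
W_s=sG+\frac{s^2A}{M},\qquad Q=2+\rho\ell_T^2 .
\end{equation*}

\begin{lemma}\label{lem:shift}
For each $1\le s\le M/8$ there are random points $y'_{k-s}$, $M/4\le k<M$, with $\bbE\|y_k-y'_{k-s}\|^2\lesssim W_s$ and
\begin{equation}\label{eq:law}
(y'_{k-s},\xi_k,\dots,\xi_{M-1})\eqd(y_{k-s},\xi_{k-s},\dots,\xi_{M-1-s}).
\end{equation}
Moreover,
\begin{equation}\label{eq:lag}
\sum_{M/4\le k<M}\big(\sqrt{\gamma_k}-\sqrt{\gamma_{k-s}}\big)^2\lesssim\rho W_s .
\end{equation}
\end{lemma}
\begin{proof}
We first find a time at which $s$ blocks can be deleted cheaply. Lemma~\ref{lem:compare} with $t=r$ and $u=y_r$ gives
\begin{equation*}
\bbE\|y_{r+s}-y_r\|^2+\epsilon_r\le\sum_{j=0}^{s-1}\big(2a_r-2a_{r+j}+3\gamma_{r+j}+\gamma_r+33\epsilon_r\big).
\end{equation*}
Average over $r$ with weights proportional to $\Lambda_r=(\min\{r,\lfloor M/8\rfloor-r\})_+$. This function is $1$-Lipschitz on $\mathbb Z$ and at most $M$, and $\sum_r\Lambda_r\ge cM^2$. By Lemma~\ref{lem:avg}, the terms with $\gamma$ or $\epsilon$ contribute $\cO(sG)$. Also,
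\begin{equation*}
\sum_r\Lambda_r(a_r-a_{r+j})=\sum_k(\Lambda_k-\Lambda_{k-j})a_k\lesssim jM(A+G),
\end{equation*}
so the remaining terms contribute at most $Cs^2(A+G)/M$. Hence some $r\le M/8$ satisfies $\bbE\|y_{r+s}-y_r\|^2+\epsilon_r\lesssim W_s$.

Let $y'_r$ be given by Lemma~\ref{lem:couple}(b) with $t=r+s\le M/4$. Then $\bbE\|y_t-y'_r\|^2\lesssim W_s$. For $k\ge t$ define $y'_{k+1-s}=\Phi_{\xi_k}(y'_{k-s})$, so that \eqref{eq:law} holds. By \eqref{eq:N}, the distance $\|y_k-y'_{k-s}\|$ is nonincreasing, and
\begin{equation*}
\sum_{k=t}^{M-1}\bbE\|g_{\xi_k}(y_k)-g_{\xi_k}(y'_{k-s})\|^2\lesssim\rho W_s .
\end{equation*}
The reverse triangle inequality in $L^2$ gives \eqref{eq:lag}.
\end{proof}

\begin{corollary}\label{cor:grad}
For $3M/4\le k<M$ we have $\gamma_k+\epsilon_k\lesssim QG$.
\end{corollary}
\begin{proof}
Let $M/2\le k<M$, and let $\Gamma_s$ be the average of $\gamma_j$ over $k-s<j\le k$. For $s\le M/8$, let $\Gamma'_s$ be the average over the preceding $s$ indices. By \eqref{eq:lag} and the triangle inequality in $\bbR^s$,
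\begin{equation*}
\sqrt{\Gamma_s}\le\sqrt{\Gamma'_s}+C\sqrt{\rho W_s/s}.
\end{equation*}
Since $\Gamma_{2s}\ge\min\{\Gamma_s,\Gamma'_s\}$, the same bound holds with $\Gamma_{2s}$ in place of $\Gamma'_s$. Start from $\Gamma_1=\gamma_k$ and double $s$ until it exceeds $M/8$, at which point Lemma~\ref{lem:avg} gives $\Gamma_s\lesssim G$. This yields
\begin{equation}\label{eq:dyadic}
\sqrt{\gamma_k}\lesssim\sqrt G+\sum_{s=2^i\le M/8}\sqrt{\rho W_s/s}.
\end{equation}
The sum is at most $C(\ell_T\sqrt{\rho G}+\sqrt{\rho A})$, and $\rho A\le G$. Hence $\gamma_k\lesssim QG$.

Now let $k\ge3M/4$. The terms of $\epsilon_k$ with $j\ge M/2$ sum to $\cO(QG)$. For $j<M/2$, monotonicity of the weights gives $\omega_{k-j}\le2/(k-j)\le8/M$, so those terms sum to $\cO(G)$.
\end{proof}

\subsection{Trajectory comparison}
Let $\kappa$ be the least power of two with $\kappa\ge\min\{Q,\ell_T+2\}$. Then $2\le\kappa\le2Q$ and $(\log\kappa)^2\lesssim\ell_T$.

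\begin{lemma}\label{lem:last}
We have $a_{M-1}\lesssim A+QG\,\ell_T/\log\kappa$.
\end{lemma}
\begin{proof}
Put $\mu_l=\min\{a_k:M-l\le k<M\}$. We claim that
\begin{equation}\label{eq:jump}
\mu_l\le\mu_L+C\Big(QG+\frac{W_L}{l}\Big),\qquad1\le l<L\le M/8 .
\end{equation}
Let $r\in[M-L,M)$ attain $\mu_L$, and set $t=M-l$. If $r\ge t$, there is nothing to prove. Otherwise use Lemma~\ref{lem:shift} with $s=t-r\le L$, and take $u=y'_r$. By \eqref{eq:law}, $(u,\xi_k)\eqd(y_r,\xi_{k-s})$ for $t\le k<M$. Lemma~\ref{lem:compare} and Corollary~\ref{cor:grad} then give
\begin{equation*}
2\sum_{k=t}^{M-1}(a_k-a_r)\le C(W_L+lQG),
\end{equation*}
which implies \eqref{eq:jump}.

Let $L_0$ be the largest power of two not exceeding $M/8$. Set $L_{j+1}=L_j/2$ if $L_j>M/\kappa$, and $L_{j+1}=\max\{1,L_j/\kappa\}$ otherwise. Stop on reaching $1$. The number of steps is at most $C(\log\kappa+\ell_T/\log\kappa)\lesssim\ell_T/\log\kappa$. At each step,
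\begin{equation*}
\frac{W_{L_j}}{L_{j+1}}\le\kappa G+\frac{L_j}{L_{j+1}}\cdot\frac{L_j}{M}\,A .
\end{equation*}
The coefficient of $A$ is $2L_j/M$ in the first phase. In the second phase it is at most $\kappa L_j/M\le1$. Both series are geometric, so these coefficients sum to $\cO(1)$. Add the inequalities \eqref{eq:jump}, and use $\mu_1=a_{M-1}$ together with $\mu_{L_0}\lesssim A+G$ from Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:convert} with $k=M-1$, Corollary~\ref{cor:grad} and Lemma~\ref{lem:last} give
\begin{equation}\label{eq:final}
b\,\bbE F(x_T)\lesssim A+\Big(\theta+\frac{\ell_T}{\log\kappa}\Big)QG .
\end{equation}
For $M<16$, the same bound follows directly from Lemmas~\ref{lem:avg} and~\ref{lem:convert}.

We have $Q\lesssim q\ell_T^2\lesssim qP_T$. If $Q\ge\ell_T+2$, then $\log\kappa\ge\lambda_T$. Otherwise $Q\ell_T\lesssim\ell_T^2\lesssim P_T$. In both cases, the coefficient of $G$ in \eqref{eq:final} is at most $C\theta qP_T$. Since $G\le q(A+q\nu^2)$, $A/b\le R^2/T$ and $\nu^2/b\le2\tau\sigma^2$, we obtain
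\begin{equation*}
\bbE F(x_T)\lesssim\theta q^2P_T\Big[\frac{R^2}{T}+q\tau\sigma^2\Big].
\end{equation*}
Using $q\le2\theta/\delta$ and undoing the normalization proves \eqref{eq:main}.

If $\alpha\tau\le\ell_T^{-2}$, then $\rho\le2\ell_T^{-2}$, and $\theta,q,Q$ are at most $4$. The right side of \eqref{eq:final} is then at most $C(A+\ell_T\nu^2)$, which gives \eqref{eq:small}.\qed

\section{Cyclic regime}\label{sec:cyc}
Here $b=n$, all blocks are equal, $\epsilon_k=0$, and $y_{k+1}=\Phi(y_k)$ for all $k\ge0$. The logarithms in Section~\ref{sec:mix} arose because a shift by $s$ blocks cost a squared distance of order $s$. We will show that for a cyclic order the cost of a short shift is quadratic in $s$, so that only boundedly many scales matter as $T$ grows.

\subsection{Preliminary estimates}
Put $B=2q\nu^2$. By \eqref{eq:energy}, one block increases $\|y_k-x^*\|^2$ by at most $-V_k/\rho+2\nu(\sqrt{V_k}+\nu)\le B$. Since $\Phi$ is nonexpansive,
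\begin{equation}\label{eq:growth}
\|y_k-x^*\|^2\le R^2+kB,\qquad\|y_{k+s}-y_k\|\le\|y_s-y_0\|\le2\sqrt{R^2+sB}.
\end{equation}
Write $\Psi(v)=v-\Phi(v)$ and $\cD(u,v)=\|u-v\|^2-\|\Phi(u)-\Phi(v)\|^2$. The following inequality is a form of angle-boundedness, a notion from the theory of monotone operators \citep{BaillonHaddad}.

\begin{lemma}\label{lem:four}
For all points $u,v,w,w'$,
\begin{equation*}
\aver{\Psi(u)-\Psi(v),w-w'}\le\frac q2\big[\cD(u,v)+\cD(w,w')+\cD(w,v)+\cD(w',u)\big].
\end{equation*}
\end{lemma}
\begin{proof}
Let $f$ be convex, and let $d_f(w,v)=f(w)-f(v)-\aver{\nabla f(v),w-v}\ge0$. Then
\begin{align*}
&\aver{\nabla f(u)-\nabla f(v),w-w'}\\
&\qquad=d_f(w,v)-d_f(w',v)+d_f(w',u)-d_f(w,u)\\
&\qquad\le\aver{\nabla f(w)-\nabla f(v),w-v}+\aver{\nabla f(w')-\nabla f(u),w'-u}.
\end{align*}
Apply this at step $j$ of the four trajectories through the block. Expanding squares and using \eqref{eq:N}, we have
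\begin{align*}
2\sum_j\aver{\nabla_j(w)-\nabla_j(v),w_{j-1}-v_{j-1}}&=\cD(w,v)+\frac{\|g(w)-g(v)\|^2}{b}\\&\le q\,\cD(w,v),
\end{align*}
and similarly for $(w',u)$. Therefore
\begin{equation*}
\sum_j\aver{\nabla_j(u)-\nabla_j(v),w_{j-1}-w'_{j-1}}\le\frac q2\big[\cD(w,v)+\cD(w',u)\big].
\end{equation*}
Replacing each $w_{j-1}-w'_{j-1}$ by $w-w'$ turns the left side into $\aver{\Psi(u)-\Psi(v),w-w'}$. By Cauchy--Schwarz, as in \eqref{eq:length}, the error is at most $\|g(u)-g(v)\|\,\|g(w)-g(w')\|$. By \eqref{eq:N}, this is at most $\frac\rho2[\cD(u,v)+\cD(w,w')]$.
\end{proof}

\begin{lemma}\label{lem:speed}
For all $k\ge1$,
\begin{equation*}
\|y_{k+1}-y_k\|\lesssim\psi(k):=\frac{qR}{k}+\sqrt{\frac{qB}{k}} .
\end{equation*}
\end{lemma}
\begin{proof}
The sequence $e_k=\|y_{k+1}-y_k\|$ is nonincreasing. Consider the second differences
\begin{equation*}
\Delta_{k,s}=(y_k-y_{k+s})+(y_{k+2s}-y_{k+s})=\sum_{i=0}^{s-1}\big[\Psi(y_{k+i})-\Psi(y_{k+s+i})\big].
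\end{equation*}
Take the inner product of these two expressions and apply Lemma~\ref{lem:four} to each of the $2s$ resulting terms. This bounds $\|\Delta_{k,s}\|^2$ by $q/2$ times a sum of $8s$ terms $\cD(y_{k+i},y_{k+i'})$, whose offsets $i,i'\in[0,2s]$ do not depend on $k$. Summed over $k\ge r$, each term telescopes to at most $\|y_{r+i}-y_{r+i'}\|^2\le4s^2e_r^2$. Hence
\begin{equation}\label{eq:second}
\sum_{k\ge r}\|\Delta_{k,s}\|^2\le16\,qs^3e_r^2 .
\end{equation}
For every power of two $L$,
\begin{equation*}
y_k-y_{k+1}=\frac{y_k-y_{k+L}}{L}+\sum_{s=2^i<L}\frac{\Delta_{k,s}}{2s}.
\end{equation*}
Take the root mean square over $r\le k<2r$. By \eqref{eq:growth} and \eqref{eq:second},
\begin{equation*}
e_{2r}\le\frac{2\sqrt{R^2+LB}}{L}+2e_r\sum_{s=2^i<L}\sqrt{\frac{qs}{r}} .
\end{equation*}
Let $L$ be the largest power of two not exceeding $\max\{1,r/(400q)\}$. The last term vanishes if $L=1$, and otherwise it is at most $5e_r\sqrt{qL/r}\le e_r/4$. Since $L\ge r/(800q)$, we get $e_{2r}\le C\psi(r)+e_r/4$.

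Now $\psi(r)\le2\psi(2r)$, and $e_1\le2\psi(1)$ by \eqref{eq:growth}. Induction proves the lemma when $k$ is a power of two, and monotonicity gives the general case.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyclic}}
We show that
\begin{equation}\label{eq:cyc}
a_{M-1}\lesssim q^2(A+\ell_q^2\nu^2),\qquad\gamma_{M-1}\lesssim q^2(A+\ell_q^2\nu^2).
\end{equation}
For $M<16$, this follows from Lemma~\ref{lem:avg}. Let $M\ge16$ and $t=\lceil M/4\rceil$. By \eqref{eq:N}, inequality \eqref{eq:lag} holds with $W_s$ replaced by $\|y_t-y_{t-s}\|^2$, and so does its consequence \eqref{eq:dyadic}. For $s\le M/8$, Lemma~\ref{lem:speed} and \eqref{eq:growth} give
\begin{equation*}
\frac{\|y_t-y_{t-s}\|}{\sqrt s}\lesssim\min\Big\{\sqrt s\,\psi(M),\ \frac{R}{\sqrt s}+\sqrt B\Big\}.
\end{equation*}
Use the first bound for $s\le M/q$ and the second for $s>M/q$. The sum over dyadic $s$ is then at most $C(\sqrt{qA}+\ell_q\sqrt B)$. Hence $\gamma_{M-1}\lesssim G+\rho(qA+\ell_q^2B)$, which gives the second estimate in \eqref{eq:cyc}. By \eqref{eq:R0}, \eqref{eq:growth} and Lemma~\ref{lem:speed},
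\begin{equation*}
2a_{M-1}\le2\sqrt{R^2+MB}\,\|y_M-y_{M-1}\|+\gamma_{M-1}\lesssim q(A+B)+\gamma_{M-1},
\end{equation*}
which gives the first. Lemma~\ref{lem:convert} now yields $F(x_T)\lesssim\theta q^2(R^2/T+\ell_q^2n\sigma^2)$, and the theorem follows from $q\le2\theta/\delta$.\qed

\section{Lower bounds}\label{sec:low}
We prove Theorem~\ref{thm:lower} in the normalized setting, with $\alpha\le1$. Like the example of \citet{Evron}, both constructions use slowly rotating losses. We identify $\bbC^N$ with $\bbR^{2N}$ and put $\chi=e^{2\pi i/m}$.

\subsection{The sampling law}
The chain has \emph{active} states $0,\dots,m-1$ and $m$ \emph{idle} states. It moves from $j$ to $j+1$ for $j<m-1$, and from $m-1$ to a uniform idle state. From an idle state it moves to $0$ with probability $1/m$, and otherwise to a uniform idle state. The transition matrix is doubly stochastic.

From any starting state, the law after $m$ steps dominates the uniform law on the idle states multiplied by $(1-1/m)^m\ge1/4$. Doeblin's argument gives $\phi(k)\le(3/4)^{\lfloor k/m\rfloor}$, so $\tau\le m/(1-\sqrt3/2)\le8m$.

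Idle states carry the zero loss. The chain therefore applies the active losses in cyclic order, from a random initial position and with pauses. By the ergodic theorem, the proportion of active steps tends to $1/2$ in probability. Relative to the cyclic order on the active losses, $F$ and $\sigma^2$ are halved. Below, $t$ counts active steps only, and $j_t$ denotes the next active index.

\subsection{Interpolation regime}
The rotation will drive a slow oscillation with about $1+\alpha m$ frequencies, which come back into phase at time $T$. Define
\begin{equation*}
a=\frac\alpha2,\qquad\vartheta=\frac{a\cot(\pi/m)}{2-a},\qquad c_0=\frac{2a}{(2-a)(1+\vartheta^2)},\qquad N=\Big\lfloor\frac{\vartheta}{2\pi}\Big\rfloor+1 .
\end{equation*}
Then $\vartheta\ge c\alpha m$. The identity $1/(\chi-1)=-\frac12-\frac i2\cot(\pi/m)$ gives
\begin{equation}\label{eq:symbol}
\frac{a(\chi-1)}{\chi-1+a}=c_0(1+i\vartheta).
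\end{equation}
On $\bbC^N$, with $\dagger$ denoting the conjugate transpose, let
\begin{equation*}
w_0=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt N},\qquad S=I+\frac N2w_0w_0^\dagger,\qquad H=2\pi\,\mathrm{diag}(0,1,\dots,N-1).
\end{equation*}

\begin{lemma}\label{lem:burst}
The vector $\bar w=e^{-(S+iH)}w_0$ satisfies $\bar w^\dagger S\bar w\ge N/(8e^2)$.
\end{lemma}
\begin{proof}
Put $X(s)=e^{s}e^{-s(S+iH)}w_0$ and $Y(s)=e^{-isH}w_0$. Then
\begin{equation*}
\frac{d}{ds}\|X-Y\|^2=-N\,\mathrm{Re}\Big[\overline{w_0^\dagger(X-Y)}\;w_0^\dagger X\Big]\le\frac N4|w_0^\dagger Y|^2 ,
\end{equation*}
by completing the square. Parseval's identity gives $\int_0^1|w_0^\dagger Y|^2\,ds=1/N$, and $Y(1)=w_0$. Hence $\|X(1)-w_0\|\le1/2$, so $|w_0^\dagger\bar w|\ge1/(2e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Since $S\succeq I$ and $0\preceq H\preceq\vartheta I$, the matrices $S_\pm=(S\pm H/\vartheta)/2$ are positive semidefinite. Let
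\begin{equation*}
K=\frac1{\sqrt{c_0}}\begin{pmatrix}S_+^{1/2}\\S_-^{1/2}\end{pmatrix},\qquad U=\begin{pmatrix}\chi I&0\\0&\bar\chi I\end{pmatrix},\qquad J=a\big(U-(1-a)I\big)^{-1}K .
\end{equation*}
Then $K^\dagger K=S/c_0$. By \eqref{eq:symbol} and its conjugate,
\begin{equation}\label{eq:slow}
aK^\dagger(K-J)=(1+i\vartheta)S_++(1-i\vartheta)S_-=S+iH .
\end{equation}
Set $\varepsilon^2=1/T$ for the cyclic order and $\varepsilon^2=2/T$ for the chain. On $\bbC^N\times\bbC^{2N}$, the active losses are
\begin{equation*}
f_j(w,v)=\frac a2\|U^{-j}v-\varepsilon Kw\|^2,\qquad0\le j<m .
\end{equation*}
They are $\alpha$-smooth once $\varepsilon\|K\|\le1$, and they share the minimizer $x^*=0$. Start from $x_0=(w_0,0)$, so that $R=1$. Because $\sum_jU^{-j}=0$, for both sampling laws we have
\begin{equation}\label{eq:Flow}
F(w,v)\ge\frac{a}{2T}\|Kw\|^2\ge\frac{1+\vartheta^2}{4T}\,w^\dagger Sw .
\end{equation}

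In the rotating coordinates $u_t=U^{-j_t}v_t$, an active step reads
\begin{equation*}
Uu_{t+1}=(1-a)u_t+a\varepsilon Kw_t,\qquad w_{t+1}=w_t+a\varepsilon K^\dagger(u_t-\varepsilon Kw_t),
\end{equation*}
with $u_0=0$ for every initial position. Put $r_t=u_t-\varepsilon Jw_t$. From $UJ=(1-a)J+aK$ and \eqref{eq:slow},
\begin{align*}
w_{t+1}-w_t&=-\varepsilon^2(S+iH)w_t+a\varepsilon K^\dagger r_t,\\
r_{t+1}&=(1-a)U^{-1}r_t-\varepsilon J(w_{t+1}-w_t).
\end{align*}
In the rest of this proof, constants in $\cO(\cdot)$ may depend on $m$ and $\alpha$. Nonexpansiveness gives $\|w_t\|\le1$. For small $\varepsilon$ we therefore have $\|r_{t+1}\|\le(1-a/2)\|r_t\|+\cO(\varepsilon^3)$, and $\|r_0\|=\cO(\varepsilon)$. It follows that $\varepsilon\sum_{t\le T}\|r_t\|=\cO(\varepsilon^2)$. The recursion for $w_t$ is thus an Euler scheme with step $\varepsilon^2$, over a time interval of length at most $2$, with total perturbation $\cO(\varepsilon^2)$. By the discrete Gr\"onwall inequality,
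\begin{equation*}
w_t=e^{-t\varepsilon^2(S+iH)}w_0+\cO(\varepsilon^2)\qquad\text{uniformly in }t\le T .
\end{equation*}
The number $t$ of active steps among the first $T$ satisfies $t\varepsilon^2\to1$ in probability. Hence the $w$-component of $x_T$ tends to $\bar w$ in probability. By \eqref{eq:Flow} and Lemma~\ref{lem:burst},
\begin{equation*}
\liminf_{T\to\infty}T\,\bbE F(x_T)\ge\frac{(1+\vartheta^2)N}{32e^2}\ge c\,(1+\alpha m)^3 .\qedhere
\end{equation*}
\end{proof}

\subsection{Low-noise regime}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
On $\bbC$, take the active losses
\begin{equation*}
f_j(x)=\frac\alpha2\big(\mathrm{Im}(\chi^{-j}x)\big)^2-\mathrm{Re}(\chi^{-j}x).
\end{equation*}
Since $m\ge3$, their average is $\alpha|x|^2/4$. For both sampling laws, $x^*=0$, $0<\sigma\le1$ and $F(x)\ge\alpha|x|^2/8$. Start from $x_0=0$.

In the rotating coordinate $u=\chi^{-j_t}x$, an active step is the real affine map $u\mapsto\bar\chi(u-i\alpha\,\mathrm{Im}\,u+1)$. Its linear part strictly shortens every nonreal vector, and it sends each nonzero real vector to a nonreal vector of the same length. Two steps are therefore a strict contraction. The iterates converge to the fixed point, which substitution shows to be
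\begin{equation*}
\bar u=\frac{\bar\chi-1+\alpha}{(2-\alpha)(1-\cos(2\pi/m))},\qquad\text{with}\qquad|\bar u|\ge\frac{\alpha m^2}{4\pi^2}.
\end{equation*}
Consequently $\liminf_{T\to\infty}\bbE F(x_T)\ge c\,\alpha^3m^4\ge c\,(\alpha m)^3m\sigma^2$.
\end{proof}

\section{Conclusion}\label{sec:conc}
The last-iterate bound of \citet{ZZ} holds well beyond exchangeable sampling: a finite dependence length suffices at every stepsize below $2/\beta$. In the interpolation regime the cost of dependence is $(1+\eta\beta\tau)^3$, and this power cannot be lowered. For cyclic orders the bound is free of logarithms in $T$. We have not reduced the factor $P_T$ for general random sampling at large stepsizes. It also remains open whether the noise term of Theorem~\ref{thm:main} needs $\theta^4$ or only $\theta^3$.

\end{document}
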